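# Distribution-free calibration for source and target at once: the exact rate for two domains, and lower bounds for more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Podkopaev and Ramdas showed that histogram binning calibrates a binary classifier at rate $n^{-1/2}$ without distributional assumptions. They also showed that a weighted version does so on a shifted domain with known likelihood ratio. These guarantees concern two different predictors, and we determine how far they can be combined. With $n$ source labels and $m$ target labels, the minimax error of one predictor calibrated on both domains has order
$$n^{-1/2}+m^{-1/2}+(nm)^{-1/5}.$$
We also find, up to universal constants, the dependence on the number of bins and on bounds for the likelihood ratio. An explicit binning scheme attains the rate. For $m=n$ the rate is $n^{-2/5}$, and this exponent is special to two domains. A self-similar example forces a polynomially larger error with three domains, and error $n^{-1/3-O(k^{-1/3})}$ with any fixed number $k$.

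## 1 Introduction

Consider features $X$ in a standard Borel space $\mathcal X$ and a label $Y\in\{0,1\}$. A forecast $H\in[0,1]$ is calibrated under a distribution $P$ if $\mathbb E_P[Y\mid H]=H$. Under covariate shift there is also a target distribution $Q$, which has the same law of $Y$ given $X$ and has likelihood ratio $w=dQ_X/dP_X$.

Gupta, Podkopaev and Ramdas [7] proved that no injective post-hoc method has a distribution-free calibration guarantee, while binning has one. With $B$ uniform-mass bins and $n$ source labels, bin averages have source error $\widetilde O(\sqrt{B/n})$. If $w$ is known and lies in $[L,U]$, weighted bin averages have target error $\widetilde O((U/L)^2\sqrt{B/n})$ [7, Theorem 7]. A forecaster who serves both populations would like a single predictor with both guarantees. This paper determines what that costs.

**Two-domain setup.** The learner receives $n$ i.i.d. labeled points from $P$ and, independently, $m$ from $Q$. The setting of [7] is $m=0$. The learner knows a partition $\mathcal B:\mathcal X\to[B]$, typically obtained by binning a trained score. It also knows $w$, and
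$$L\le w\le U,\qquad 0\le L\le\tfrac12,\qquad 2\le U\le\infty .$$
The choice $L=0$, $U=\infty$ leaves $w$ unrestricted. The output is a predictor $H=h(X,\omega)$, where $\omega$ is an independent random seed. Section 4.3 removes the seed when $P_X$ is nonatomic. Throughout, $c$ and $C$ denote positive universal constants.

The closest earlier results are those of Gibbs and Tibshirani [5] and Collina, Lu, Noarov and Roth [4]. Our lower bounds share their device of hiding bits in a monotone regression function, and the exponent $2/5$ already appears as a lower bound in [5]. Section 5 gives a full comparison. Proofs are in the Appendix.

## 2 Simultaneous calibration

### 2.1 Calibration error and effective sample sizes

**Definition 1 (Simultaneous calibration error).** For a fixed predictor $h$, let $Z=(\mathcal B(X),H)$ and
$$\mathrm{ECE}_P(h)=\mathbb E_P\big|\mathbb E_P[Y\mid Z]-H\big|,\qquad \mathrm{Err}(h)=\mathrm{ECE}_P(h)+\mathrm{ECE}_Q(h).$$

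For $B=1$ this is the usual expected calibration error. For larger $B$, conditioning on the bin prevents the predictor from discarding the score.

We also use the notion from [7]. An algorithm is *$(\varepsilon,\alpha)$-calibrated* on a domain if $|\mathbb E[Y\mid H]-H|\le\varepsilon$ with probability at least $1-\alpha$ over the data and a test point from that domain. The conditional expectation is taken in that domain, with the learned predictor held fixed.

The effective numbers of source and target labels per bin are
$$n_*=\frac{n+Lm}{B},\qquad m_*=\frac{m+n/U}{B}.$$

### 2.2 How fast can one predictor be calibrated on two domains?

Theorems 1 and 3 together show that the minimax value of $\mathbb E\,\mathrm{Err}$ is within universal constant factors of
$$R=\min\Big\{1,\ n_*^{-1/2}+m_*^{-1/2}+(n_*m_*)^{-1/5}\Big\}.\tag{1}$$

The first two terms are the errors of weighted binning aimed at one domain. The third is the price of serving both. It is the largest of the three exactly when $n_*^{2/3}<m_*<n_*^{3/2}$. The table lists three special cases.

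| Setting | Minimax error (capped at 1) |
|---|---|
| Source labels only | $\sqrt{UB/n}+U^{1/5}(B/n)^{2/5}$ |
| Unrestricted $w$, $B=1$ | $n^{-1/2}+m^{-1/2}+(nm)^{-1/5}$ |
| $m=n$, any $L$ and $U$ | $(B/n)^{2/5}$ |

## 3 Limits of simultaneous calibration

### 3.1 Lower bound for two domains

On a level set of $Z$, the two domains disagree by a covariance:
$$\mathbb E_Q[Y\mid Z]-\mathbb E_P[Y\mid Z]=\frac{\mathrm{Cov}_P(w(X),Y\mid Z)}{\mathbb E_P[w(X)\mid Z]}.\tag{2}$$
No choice of forecast value repairs this gap, so the level sets themselves must be chosen well.

**Theorem 1.** *For all $n,m,B,L,U$ there are a finite $\mathcal X$, a partition $\mathcal B$ and marginals $P_X,Q_X$ with $L\le w\le U$ for which the following holds. Every algorithm, even one that knows both marginals, has $\mathbb E\,\mathrm{Err}\ge cR$ for some regression function.*

In the example, $w$ and the regression function increase together along $N$ points. Pooling different points creates a covariance in (2), while keeping them apart requires estimating $N$ probabilities. The hardest place for these points is where $w$ has order $\min\{U,n/m\}$, assuming $n\ge m$.

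On one domain, every fixed finite partition gives asymptotic calibration [7, Section 4.1]. The same example shows that this fails on two.

**Corollary 1.** *For every $M$ there are $P,Q$ with $\frac12\le w\le2$ such that every predictor taking at most $M$ values has $\mathrm{Err}\ge1/(1024M^2)$, with $B=1$.*

### 3.2 Target labels do not replace the likelihood ratio

With labels from both domains, either one can be calibrated without knowing $w$. This is not true of both together.

**Proposition 1.** *Let $B=1$ and $n+m\ge1$. There is a finite $\mathcal X$, with $P_X$ uniform, on which every algorithm that is not given $w$ has $\mathbb E\,\mathrm{Err}\ge1/5$ for some regression function and some $w$ with values in $[\frac12,\frac32]$.*

### 3.3 Three or more domains

**Theorem 2.** *For each $k\ge2$ there are $c_k>0$ and an exponent $a_k\le 2/5$, with*
$$a_2=\tfrac25,\qquad a_3<0.3997,\qquad a_k\le\tfrac13+Ck^{-1/3},$$
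*such that the following holds for every $n\ge1$. There are $k$ known feature distributions on a finite set whose likelihood ratios to the first lie in $[\frac12,2]$. For every algorithm given $n$ labeled points from each, there is a common regression function under which it fails to be $(c_kn^{-a_k},\frac1{6k})$-calibrated on some domain.*

In particular, the expected calibration error on that domain is at least $c_kn^{-a_k}/(6k)$. Together with Theorem 3, this shows that three domains are polynomially harder than two. We have not optimized the value $0.3997$.

The proof needs weights whose linear combinations can compare any two indices.

**Definition 2 (Comparator).** A *$(k,N,g)$-comparator* consists of

- functions $w_1\equiv1,w_2,\dots,w_k:[N]\to[\frac12,2]$, each with average one, and
- vectors $\sigma(1),\dots,\sigma(N)\in\mathbb R^k$ with $\|\sigma(a)\|_1\le1$,

such that $s(i,a)=\sum_j\sigma_j(a)w_j(i)$ satisfies
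$$s(a,a)=0,\qquad \operatorname{sign}(i-a)\,s(i,a)\ge g\quad\text{for }i\ne a.$$

Comparators with margin $g\asymp N^{-\theta}$ yield the exponent $(1+\theta)/(3+2\theta)$. A linear weight has $\theta=1$. To do better, we compare indices digit by digit. Giving each digit its own coordinates would make $k$ grow with $N$. Instead we reuse the same coordinates at every scale and cancel the interference with one extra coordinate.

## 4 Achieving the optimal rate on two domains

### 4.1 Bins with small covariance

By (2), we want a small number of bins within which the likelihood ratio and the label are nearly uncorrelated. For a finitely supported measure $\nu$ on pairs $(t,y)\in[0,1]^2$, write $\nu(f)=\int f\,d\nu$ and
$$D(\nu)=\nu(ty)-\frac{\nu(t)\nu(y)}{\nu(1)},\qquad D(0)=0.$$
Cutting the $t$-axis into $K$ equal intervals only guarantees total covariance of order $1/K$. Mixing suitably chosen intervals gives $1/K^2$, with no monotonicity assumption.

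**Lemma 1.** *Let $\nu$ be as above and let $K\ge1$ be an integer. There are a partition of $[0,1]$ into at most $2K+1$ intervals $I_a$, and probability vectors $q(\cdot\mid a)$ on a common set of at most $2K+1$ indices $\ell$, such that*
$$\nu_\ell=\sum_aq(\ell\mid a)\,\nu|_{\{t\in I_a\}}\qquad\text{satisfy}\qquad\sum_\ell|D(\nu_\ell)|\le\frac{\nu(1)}{K^2}.$$

The construction runs one isotonic regression and solves $O(K)$ quadratic equations.

### 4.2 A binning scheme for both domains

Assume $n_*,m_*>0$, since otherwise $R=1$ and any predictor suffices. We describe the scheme on $\{w\ge1\}$, where we put $r=1/w$, so that $dP=r\,dQ$. On $\{w<1\}$, put $r=w$ and exchange $(P,n,n_*)$ with $(Q,m,m_*)$.

1. Pool the samples. Give each point in the region weight $1/(m+nr(X_i))$, and call the resulting measure $\widehat Q$. It is unbiased for $Q$ on the region.
2. Put $T=(n+m)/B$ and $J=\lfloor\log_2(T/m_*)\rfloor\ge0$. Split the part of bin $b$ in the region into layers $S_{b,0},\dots,S_{b,J}$. Layer $j<J$ has $2^{-j-1}<r\le2^{-j}$, and layer $J$ has $r\le2^{-J}$.
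3. Apply Lemma 1 to $\widehat Q$ restricted to each layer, with $t=2^jr$ and $K=K_j=\lceil(T/8^j)^{1/5}\rceil$.
4. For a test point in that layer with $t\in I_a$, draw $\ell\sim q(\cdot\mid a)$ and predict $v_\ell=\nu_\ell(y)/\nu_\ell(1)$. If $\nu_\ell=0$, predict $1/2$.

**Theorem 3.** *For every $\mathcal X$, $\mathcal B$, $P$ and $Q$ in the two-domain setup, this scheme satisfies $\mathbb E\,\mathrm{Err}\le CR$.*

The scheme uses $w$ but neither feature marginal.

### 4.3 Removing the randomization

**Proposition 2.** *There is an algorithm that outputs a deterministic function $h:\mathcal X\to[0,1]$ and satisfies $\mathbb E\,\mathrm{Err}\le CR$ whenever $P_X$ is nonatomic.*

Theorem 1 also applies to nonatomic features. An independent uniform coordinate can be appended to its example, because a randomized algorithm can simulate that coordinate. Thus (1) is also the rate for deterministic predictors in the nonatomic case.

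## 5 Other related work

Wald et al. [12] proposed calibration on several domains as a route to out-of-domain generalization. Under covariate shift, it amounts to multicalibration [8] with the likelihood ratios as real-valued groups.

Gibbs and Tibshirani [5] studied the weaker goal of calibrated multiaccuracy. They proved a lower bound of order $n^{-2/5}$ for deterministic predictors and an upper bound of order $n^{-1/3}$, up to logarithms. Their lower bound is the antecedent of the case $m=0$, $B=1$ and constant $L,U$ of Theorem 1, and we do not claim that exponent as a new lower bound. For two domains, our contributions are the matching algorithm and the full formula (1), including its validity for randomized predictors.

Collina et al. [4] showed that multicalibration has rate $\widetilde\Theta(n^{-1/3})$ when the number of binary groups may grow polylogarithmically. They also observed that a fixed number of binary groups allows rate $n^{-1/2}$. Theorem 2 approaches the exponent $1/3$ with a fixed number of bounded likelihood ratios. We know of no earlier lower bound exceeding $n^{-2/5}$ for a fixed number of weights in the i.i.d. setting.

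Several tools are borrowed:

- The compressed dyadic representation of thresholds in Appendix A.4 follows [6, 4].
- The recursion in Lemma 4 imitates the group law of the Heisenberg group. The three-domain example was suggested by the vertical curves of Hausdorff dimension greater than two in [1], although we use no result from that paper.
- Lemma 1 begins with the pool-adjacent-violators algorithm [2], and the weights in Section 4.2 are those of multiple importance sampling [10].
- Freezing one seed per data-defined cell follows Noarov and Roth [9].
- Proposition 1 is in the spirit of hardness results for domain adaptation [3].

## 6 Conclusion

The source and target guarantees for binning cannot in general be had at once, and (1) gives the best possible combination. Two questions remain open here. We do not know whether deterministic predictors attain (1) when the features have atoms. We also do not determine the exact exponents for $k\ge3$.

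**Takeaway message.** A forecast meant for two populations needs bins in which the likelihood ratio and the label are nearly uncorrelated. Reweighting fixed bins does not provide this, but refining them as in Section 4 does, at the optimal rate.

## References

[1] G. Antonelli and R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

[2] M. Ayer, H. Brunk, G. Ewing, W. Reid and E. Silverman. An empirical distribution function for sampling with incomplete information. *Ann. Math. Statist.*, 1955.

[3] S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

[4] N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[5] I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.

[6] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty and M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. *COLT*, 2024.

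[7] C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020. arXiv:2006.10564.

[8] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[9] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. Preprint, 2026.

[10] E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] Y. Wald, A. Feder, D. Greenfeld and U. Shalit. On calibration and out-of-domain generalization. *NeurIPS*, 2021.

# Appendix

Appendix C states the two standard facts used below.

## A Proofs of results in Section 3

### A.1 Hidden signs

Theorems 1 and 2 use the same labels. For $i\in[N]$ put $\eta_i=\frac14+\frac i{2N}$. Let $\iota(v)$ be the index whose $\eta_i$ is nearest to $v$, with ties broken downward. Fix $0\le\gamma\le1/(8N)$.

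Each *active* point $x$ has an index $i$ and label mean $\eta_i+\gamma\xi_x$, where the $\xi_x$ are independent uniform signs. Nothing else depends on these signs. Since the $\eta_i$ are spaced $1/(2N)$ apart,
$$\operatorname{sign}(i-\iota(v))\,(\eta_i+\gamma\xi_x-v)\ge\frac1{8N}\qquad\text{whenever }i\ne\iota(v).\tag{3}$$

We bound errors on average over $\xi$, which gives the same bound for some fixed $\xi$.

**Lemma 2.** *Suppose the expected number of observations at each active point is at most $1/(1200\gamma^2)$. Given the data and the learned predictor, the signs are independent. The smaller of the two posterior probabilities of $\xi_x$, denoted $\mu_x$, satisfies $\mathbb E[1-2\mu_x]\le1/8$.*

*Proof.* The likelihood factorizes over points, and the algorithm sees $\xi$ only through the data. This gives independence.

The quantity $\mathbb E[1-2\mu_x]$ is the total variation distance between the laws of the data given $\xi_x=1$ and given $\xi_x=-1$. Active label means lie in $[\frac18,\frac78]$, so one label at $x$ contributes Kullback–Leibler divergence at most $(2\gamma)^2\cdot\frac{64}7\le37\gamma^2$. The total divergence is at most $37/1200<1/32$. Pinsker's inequality finishes the proof. ∎

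### A.2 Proofs of Theorem 1 and Corollary 1

**Step 1 (Reductions).** Adding $B$ observations to each sample can only help the learner. It raises $n_*$ and $m_*$ by between $1$ and $3/2$, so it changes $R$ by at most a constant factor. Hence assume $n,m\ge B$.

Exchanging the domains replaces $(L,U)$ by $(1/U,1/L)$ and swaps $n_*$ with $m_*$. The ratio in our example is positive and finite, so we may also assume $n\ge m$.

Put
$$V=\min\{U,2n/m\}\ge2,\qquad s=\frac n{BV}=\max\Big\{\frac n{BU},\frac m{2B}\Big\}\ge\frac12 .$$
Then $m_*\ge s$ and $n_*\ge Vs$, so
$$R\le2s^{-1/2}+(Vs^2)^{-1/5}.\tag{4}$$

**Step 2 (The example).** Let $\mathcal X=[B]\times\{0,\dots,N\}$, with $\mathcal B(b,i)=b$. The ratio at $(b,i)$ is $w_i$, where
$$w_0=\tfrac12,\qquad w_i=\tfrac V4\big(3+\tfrac iN\big)\quad\text{for }i\ge1.$$
Let $\bar w$ be the average of $w_1,\dots,w_N$, and put $p=1/(2\bar w-1)\in[\frac1{2V},\frac1V]$. The source gives mass $(1-p)/B$ to each $(b,0)$ and mass $p/(BN)$ to every other point. Then $\mathbb E_Pw=1$ and $L\le w\le U$.

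The points $(b,0)$ have label $0$. Every other point $(b,i)$ is active with index $i$, and its target mass lies in $[\frac3{8BN},\frac1{BN}]$. It receives at most $(n/V+m)/(BN)\le3s/N$ observations in expectation. So Lemma 2 applies whenever
$$\gamma\le\tfrac1{60}\sqrt{N/s}.\tag{5}$$

For the learned predictor and an active point $x=(b,i)$, let $q_x=\Pr(\iota(H)=i\mid X=x)$. Let $\bar q$ be the average of $q_x$ over the $BN$ active points.

**Step 3 (The cost of pooling).** For every predictor and every $\xi$,
$$V\,\mathrm{Err}\ \ge\ \mathrm{ECE}_Q+V\,\mathrm{ECE}_P\ \ge\ \mathbb E_P\big[(w(X)-w_{\iota(H)})(Y-H)\big].$$
Condition the last expectation on $X=(b,i)$ and $H$. There are three cases.

- If $i=0$, both factors are nonpositive.
- If $i=\iota(H)$, the first factor is zero.
- Otherwise (3) shows that the conditional expectation is at least $\frac V{4N}\cdot\frac1{8N}$.

The last case has probability $p(1-\bar q)$, and $p\ge1/(2V)$. Therefore
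$$\mathrm{Err}\ge\frac{1-\bar q}{64VN^2}.\tag{6}$$

**Step 4 (The cost of separating).** For an active point $x=(b,i)$, put
$$e_x=\mathbb E_Q\big[(Y-H)\,\mathbf 1\{\mathcal B(X)=b,\ \iota(H)=i\}\big].$$
These events are disjoint and determined by $Z$, so $\mathrm{ECE}_Q\ge\sum_x|e_x|$.

With the predictor and the other signs fixed, flipping $\xi_x$ changes $e_x$ by $2\gamma Q_X(x)q_x$. Hence the posterior mean of $|e_x|$ is at least $2\mu_x\gamma Q_X(x)q_x$. Since $2\mu_xq_x\ge q_x-(1-2\mu_x)$, Lemma 2 gives
$$\mathbb E\,\mathrm{Err}\ge\frac{3\gamma}8\Big(\mathbb E\bar q-\frac18\Big).\tag{7}$$

**Step 5 (Choosing the parameters).** If $s\le V^2$, take $N=1$ and $\gamma=1/(60\sqrt s)$. Then $\bar q=1$, and (7) gives $\mathbb E\,\mathrm{Err}\ge s^{-1/2}/200$. In this case (4) gives $R\le3s^{-1/2}$.

If $s>V^2$, take $N=\lceil(s/V^2)^{1/5}\rceil$ and $\gamma=1/(60VN^2)$. Both (5) and $\gamma\le1/(8N)$ hold. Using (7) when $\mathbb E\bar q\ge\frac12$ and (6) otherwise, we obtain
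$$\mathbb E\,\mathrm{Err}\ge\frac1{500VN^2}\ge\frac{(Vs^2)^{-1/5}}{2000}.$$
In this case (4) gives $R\le3(Vs^2)^{-1/5}$. This proves Theorem 1.

For Corollary 1, take $B=1$, $V=2$, $\gamma=0$ and $N=2M$. A predictor with at most $M$ values has $q_x>0$ for at most $M$ points. So $\bar q\le\frac12$, and (6) gives the claim. ∎

### A.3 Proof of Proposition 1

Let $K=10(n+m)$ and $\mathcal X=[2K]$. Let $A$ be a uniformly random subset of size $K$, and put $w=\frac12+\mathbf 1_A$ and $Y=\mathbf 1_A(X)$. Writing $\bar h(x)=\mathbb E[H\mid X=x]$, we have
$$\mathrm{Err}\ge\mathbb E_Q[Y-H]-\mathbb E_P[Y-H]=\frac14-\frac1{2K}\sum_x\big(\mathbf 1_A(x)-\tfrac12\big)\bar h(x).$$

Given the data, $A$ is uniform among the sets consistent with the labels. The posterior means of $\mathbf 1_A(x)-\frac12$ therefore agree at all unobserved points. They equal $\pm\frac12$ at observed points, and they sum to zero over $\mathcal X$. So their absolute values sum to at most $n+m$. Hence $\mathbb E\,\mathrm{Err}\ge\frac14-\frac{n+m}{2K}=\frac15$. ∎

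### A.4 Proof of Theorem 2

**Lemma 3.** *Given a $(k,N,g)$-comparator, let domain $j$ put mass $w_j(i)/N$ on $i\in[N]$. If $n\le N^3/(3kg^2)$, then every algorithm fails to be $(\frac g{64N},\frac1{6k})$-calibrated on some domain, for some regression function.*

*Proof.* Make each point $i$ active with index $i$, and take $\gamma=g/(32N)$. Since $g\le2$, we have $\gamma\le1/(8N)$. Each point receives at most $2kn/N\le1/(1200\gamma^2)$ observations in expectation, so Lemma 2 applies.

Fix the learned predictor and an output $v$, and put $a=\iota(v)$. Let $\pi$ be the law of $X$ given $H=v$ in domain 1. It does not depend on $\xi$. Put
$$\Delta(v)=\max_j\big|\mathbb E_j[Y\mid H=v]-v\big|.$$

*Case $\pi_a\le\frac12$.* By (3) and Definition 2,
$$\frac g{16N}\le\sum_i\pi_i\,s(i,a)(\eta_i+\gamma\xi_i-v)=\sum_j\sigma_j(a)\Big(\sum_i\pi_iw_j(i)\Big)\big(\mathbb E_j[Y\mid H=v]-v\big)\le2\Delta(v).$$
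So $\Delta(v)\ge\gamma$ for every $\xi$.

*Case $\pi_a>\frac12$.* Flipping $\xi_a$ changes $\mathbb E_1[Y\mid H=v]$ by more than $\gamma$. So $\Delta(v)>\gamma/2$ with posterior probability at least $\mu_a$. For each $a$, the outputs in this case have total probability at most $2/N$ in domain 1.

Averaging over signs, data and a test point from domain 1 gives
$$\Pr\big(\Delta(H)>\gamma/2\big)\ge\frac12-\sum_a\frac2N\,\mathbb E\big[\tfrac12-\mu_a\big]\ge\frac38 .$$
Thus for some $\xi$ and $j$, the error of domain $j$ exceeds $\gamma/2$ with probability at least $3/(8k)$. Since $w_j\ge\frac12$, this probability is at least $3/(16k)>1/(6k)$ when the test point comes from domain $j$. ∎

To build comparators, call $G:[M]^2\to\mathbb R$ a *$d$-kernel* if $G(a,a)=0$ for all $a$ and
$$G(a,b)=\phi(a)+\psi(b)+\langle u(a),\tau(b)\rangle,\qquad u(a),\tau(b)\in\mathbb R^d.$$
For such a representation, put
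$$E(a,b)=\max_c|\langle u(a)-u(b),\tau(c)\rangle|+\max_c|\langle u(c),\tau(b)-\tau(a)\rangle|.$$

**Lemma 4.** *Let $G$ be a $d$-kernel with $M\ge2$. Suppose there is $\Gamma>0$ such that, for all $a\ne b$,*
$$\delta(a,b)<\operatorname{sign}(a-b)\,G(a,b)\le\Gamma-\delta(a,b),\qquad\text{where }\ \delta(a,b)=\frac{E(a,b)}{25}+\frac\Gamma{2500}.\tag{8}$$
*Put $\theta=\log2500/\log M$. Then there is $\kappa>0$ such that a $(d+2,N,\kappa N^{-\theta})$-comparator exists for every $N=M^\ell$ with $\ell\ge1$.*

*Proof.* Put $\rho=1/50$ and order the words in $[M]^\ell$ lexicographically. Write $ax$ for the letter $a$ followed by the word $x$. Extend $u$ and $\tau$ to words by
$$u(ax)=u(a)+\rho u(x),\qquad \tau(bz)=\tau(b)+\rho\tau(z).$$
Starting from $\phi$ and $\psi$ on letters, define
$$\begin{aligned}\phi(ax)&=\phi(a)+\rho^2\phi(x)-\rho\langle u(x),\tau(a)\rangle,\\ \psi(bz)&=\psi(b)+\rho^2\psi(z)-\rho\langle u(b),\tau(z)\rangle.\end{aligned}$$
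By summing geometric series, all coordinates of these four functions are bounded by a number $A$ that does not depend on the word length.

For words of equal length put $G(x,z)=\phi(x)+\psi(z)+\langle u(x),\tau(z)\rangle$. Expanding gives
$$G(ax,bz)=G(a,b)+\rho^2G(x,z)+\rho\langle u(a)-u(b),\tau(z)\rangle+\rho\langle u(x),\tau(b)-\tau(a)\rangle.\tag{9}$$

Let $g_0>0$ be the minimum of $\operatorname{sign}(a-b)G(a,b)-\delta(a,b)$ over letters $a\ne b$. We claim that on words of length $\ell$,
$$G(x,x)=0,\qquad |G|\le\Gamma,\qquad \operatorname{sign}(x-z)\,G(x,z)\ge g_0\rho^{2(\ell-1)}\quad\text{for }x\ne z.$$
This holds for $\ell=1$. For the induction step there are two cases.

- If $a=b$, the right side of (9) equals $\rho^2G(x,z)$, and the claim follows.
- If $a\ne b$, the right side differs from $G(a,b)$ by at most $\rho^2\Gamma+\frac\rho{1-\rho}E(a,b)\le\delta(a,b)$, and the claim follows from (8).

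Finally, replace each of the $d+1$ functions $f\in\{\phi,u_1,\dots,u_d\}$ by $1+(f-\bar f)/(4A)$, where $\bar f$ is its average over $[M]^\ell$. These new functions lie in $[\frac12,\frac32]$ and have average one. Take them as $w_2,\dots,w_{d+2}$.

Each $G(\cdot,z)$ is a linear combination of $w_1,\dots,w_{d+2}$. The $\ell_1$-norm of its coefficients is bounded independently of $z$ and of the word length. Dividing by that bound gives the comparator, because $\rho^{2\ell}=N^{-\theta}$. ∎

Suppose now that comparators with $g=\kappa N^{-\theta}$ exist along a geometric sequence of sizes $N$. Choose the smallest size with $n\le N^3/(3kg^2)$. Then $N=O(n^{1/(3+2\theta)})$, and Lemma 3 gives the conclusion of Theorem 2 with exponent
$$\frac{1+\theta}{3+2\theta}\le\frac13+\frac\theta9 .$$
Extra domains can be copies of the first. It remains to supply three examples.

**Two domains.** Take $w_2(i)=1+(i-\frac{N+1}2)/N$ and $\sigma(a)=\frac13(-w_2(a),1)$. Then $g=1/(3N)$, so $\theta=1$ and the exponent is $2/5$.

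**Three domains.** Identify the alphabet with $M=2701$ equally spaced points of $[-1,1]$, including the endpoints. Put
$$G(a,b)=\Big(a-\frac{a^3}6\Big)-\Big(b+\frac{b^3}{12}\Big)+a^2\cdot\frac b4=(a-b)-\frac{(a-b)^2(2a+b)}{12}.$$
This is a $1$-kernel with $u(a)=a^2$ and $\tau(b)=b/4$. With $t=|a-b|\in[\frac1{1350},2]$, we have $E(a,b)\le3t/4$. Taking $\Gamma=7/4$ gives $\delta(a,b)\le0.03t+0.0007$.

Since $G(-a,-b)=-G(a,b)$, it suffices to check (8) for $a>b$. Then $2t-3\le2a+b\le3$, so
$$t-\frac{t^2}4\le G(a,b)\le t+\frac{t^2}4-\frac{t^3}6\le\frac53 .$$
The last inequality holds because the cubic is increasing on $[0,2]$.

The upper bound in (8) follows from $\frac53+0.0607<\frac74$. For the lower bound, the function $0.97t-t^2/4-0.0007$ is concave, and it is positive at both $t=1/1350$ and $t=2$.

Lemma 4 therefore applies with $\theta=\log2500/\log2701<0.991$. The exponent is below $1.991/4.982<0.3997$.

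**Many domains.** Take the alphabet $\{0,1\}^p$, ordered lexicographically. With orthonormal vectors $e_z$ indexed by binary prefixes, put
$$f(a)=\sum_{i:\,a_i=1}e_{a_1\cdots a_{i-1}},\qquad f'(b)=\sum_{i:\,b_i=0}e_{b_1\cdots b_{i-1}} .$$
Then $\langle f(a),f'(b)\rangle=\mathbf 1\{a>b\}$, and all these vectors have norm at most $\sqrt p$.

Fact 2 with accuracy $1/(4p)$ gives a linear map $\Phi$ into dimension $O(p^3)$ such that $F(a,b)=\langle\Phi f(a),\Phi f'(b)\rangle$ is within $\frac14$ of $\mathbf 1\{a>b\}$. Then $G(a,b)=F(a,b)-F(b,a)$ is an $O(p^3)$-kernel with $\phi=\psi=0$, and
$$\tfrac12\le\operatorname{sign}(a-b)\,G(a,b)\le\tfrac32\qquad\text{for }a\ne b.$$

Each term of $E(a,b)$ is a difference of two entries of $G$, so $E\le6$. With $\Gamma=2$ we get $\delta<\frac14$, so (8) holds and $\theta<12/p$. For large $k$ we may take $p\ge ck^{1/3}$, which gives $a_k\le\frac13+Ck^{-1/3}$. Enlarging $C$ covers the remaining $k$. ∎

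## B Proofs of results in Section 4

### B.1 Proof of Lemma 1

The case $\nu=0$ is trivial. Replacing $y$ by $1-y$ changes the sign of $D$, so assume $D(\nu)\ge0$.

The functional $D$ is positively homogeneous. If measures $A_i$ have means $(\bar t_i,\bar y_i)$ and their sum has mean $(\bar t,\bar y)$, the law of total covariance gives
$$D\Big(\sum_iA_i\Big)=\sum_iD(A_i)+\sum_iA_i(1)(\bar t_i-\bar t)(\bar y_i-\bar y).\tag{10}$$

**Step 1 (Making positive covariances small).** Start with one block for each value of $t$ in the support. Each has $D=0$. While some block has mean label at least that of its right neighbor, merge the two. By (10), every block keeps $D\le0$. At the end, both $\bar t$ and $\bar y$ increase from block to block.

Now merge all blocks that share the pair $(\lfloor K\bar t\rfloor,\lfloor K\bar y\rfloor)$. Both entries are nondecreasing and lie in $\{0,\dots,K\}$. So this produces at most $2K+1$ groups $G_a$ of consecutive blocks, which we extend to a partition of $[0,1]$ into intervals $I_a$. By (10),
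$$D(G_a)\le G_a(1)/K^2.\tag{11}$$

**Step 2 (Cancelling negative covariances).** We maintain a set of remaining groups whose sum $S$ has $D(S)\ge0$, and a factor $\beta\in(0,1]$. The measure not yet assigned to a bin is $\beta S$. Initially all groups remain and $\beta=1$.

If $D(S)=0$, output $\beta S$ as one bin and stop. If no remaining group has $D<0$, output each remaining $\beta G_a$ as its own bin and stop.

Otherwise write $S=G+F$, where $G$ is a remaining group with $D(G)<0<D(S)$. By continuity, there is $s\in(0,1)$ with $D(G+sF)=0$. There are two cases.

- If $D(F)\ge0$, output $\beta(G+sF)$. Remove $G$, replace $\beta$ by $\beta(1-s)$, and repeat.
- If $D(F)<0$, there is also $s'\in(0,1)$ with $D(s'G+F)=0$. Output the two terms of
$$\beta S=\beta\,\frac{1-s'}{1-ss'}\,(G+sF)+\beta\,\frac{1-s}{1-ss'}\,(s'G+F)$$
as two bins, and stop.

The number of bins is at most the number of groups. The coefficients with which $G_a$ enters the bins are nonnegative and sum to one, and they define $q(\cdot\mid a)$. Every bin has $D=0$, except for bins $\beta G_a$ with $D(G_a)\ge0$. Summing (11) over these proves the lemma. ∎

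### B.2 Proof of Theorem 3

Since $Z$ is determined by the region, the layer and the index $\ell$, the triangle inequality bounds $\mathrm{Err}$ by a sum over layers. We treat the region $\{w\ge1\}$, the other being symmetric. A layer $S=S_{b,j}$ contributes at most
$$\sum_\ell\Big(\big|Q[q_\ell\,(y-v_\ell)]\big|+\big|Q[q_\ell\,r\,(y-v_\ell)]\big|\Big),\tag{12}$$
where $q_\ell(x)=q(\ell\mid a)$ for $x\in S$ with $t(x)\in I_a$, and $q_\ell=0$ outside $S$.

**Step 1 (Empirical error).** Replace $Q$ by $\widehat Q$ in (12). The first term vanishes, and the second equals $2^{-j}|D(\nu_\ell)|$. By Lemma 1 and unbiasedness, the expected sum is at most $2^{-j}Q(S)/K_j^2$.

**Step 2 (Sampling density).** The expected counting measure of the pooled sample has density $m+nr$ with respect to $Q$ on the region. Put $\lambda_j=BT\,2^{-j-1}$. We claim that
$$\lambda_j\le m+nr\le4\lambda_j\qquad\text{on }S.\tag{13}$$
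For $j<J$, the lower bound follows from $m+nr\ge(m+n)r$. For $j=J$, it follows from $m+nr\ge Bm_*\ge BT2^{-J-1}$. The upper bound follows from $m\le Bm_*\le BT2^{-J}$ and $nr\le BT2^{-j}$.

**Step 3 (Estimation error).** We have $\sum_\ell q(\ell\mid a)=1$ and $v_\ell\in[0,1]$. So replacing $\widehat Q$ by $Q$ changes (12) by at most
$$\sum_{f\in\{1,y,r,ry\}}\ \sum_a\Big|(\widehat Q-Q)\big[f\,\mathbf 1_S\,\mathbf 1\{t\in I_a\}\big]\Big| .$$

Separate the positive and negative terms of each inner sum. The sum is then at most twice the supremum of $|(\widehat Q-Q)[f\,\mathbf 1_S\mathbf 1\{t\in A\}]|$ over unions $A$ of at most $2K_j+1$ intervals. This class does not depend on the data and has VC dimension at most $6K_j$.

By (13), each observation in $S$ has weight at most $1/\lambda_j$, and the expected number of such observations is at most $4\lambda_jQ(S)$. Fact 1 therefore bounds the expected change by
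$$C\sqrt{K_j\,Q(S)/\lambda_j}.\tag{14}$$

**Step 4 (Summing over layers).** By Cauchy–Schwarz, $\sum_b\sqrt{Q(S_{b,j})}\le\sqrt B$. So the layers with index $j$ contribute at most
$$\frac{2^{-j}}{K_j^2}+C\sqrt{\frac{2^jK_j}T}\ \le\ C'\Big(\sqrt{2^j/T}+2^{j/5}T^{-2/5}\Big),$$
where we used $(T/8^j)^{1/5}\le K_j\le1+(T/8^j)^{1/5}$.

Both terms grow geometrically in $j$, and $2^J\le T/m_*$. The region therefore contributes at most $C(m_*^{-1/2}+(Tm_*)^{-1/5})$. By symmetry, the other region contributes at most $C(n_*^{-1/2}+(Tn_*)^{-1/5})$. Since $T\ge\max\{n_*,m_*\}$ and $\mathrm{Err}\le2$, the theorem follows. ∎

### B.3 Proof of Proposition 2

Identify $\mathcal X$ with a Borel subset of $\mathbb R$. The pooled features cut the line into intervals, which we call cells. Run the scheme of Section 4.2, draw one independent seed for each cell, and use that seed for every test point in the cell. The output is a deterministic function.

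Fix a layer $S=S_{b,j}$ in $\{w\ge1\}$ and one of the two kinds of residual in (12). Given the data, the residual for index $\ell$ is now a sum $\sum_IW_{I,\ell}$ of terms that are independent across cells $I$. Its mean is the original residual, and $\sum_\ell|W_{I,\ell}|\le Q(I\cap S)$.

The variances, summed over $\ell$, are therefore at most $\sum_IQ(I\cap S)^2$. By Cauchy–Schwarz, the expected total change in these residuals is at most
$$\Big(3K_j\ \mathbb E\sum_IQ(I\cap S)^2\Big)^{1/2}.$$

The measure $\Lambda=nP_X+mQ_X$ is nonatomic. An interval of $\Lambda$-mass $s$ contains no observation with probability at most $e^{-s}$. Applying this on each side of a fixed point $x$ shows that its cell $I(x)$ has $\mathbb E\Lambda(I(x))\le2$. By (13),
$$\mathbb E\sum_IQ(I\cap S)^2\le\frac1{\lambda_j}\int_S\mathbb E\Lambda(I(x))\,dQ_X(x)\le\frac{2Q(S)}{\lambda_j}.$$

The additional error thus has the form (14). The other region is symmetric, so Step 4 of the preceding proof applies unchanged. ∎

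## C Auxiliary results

**Fact 1 (VC maximal inequality).** Let $W_1,\dots,W_N$ be independent, but not necessarily identically distributed. Let $f$ take values in $[0,a]$ and vanish outside a set $S$. For a pointwise measurable class $\mathcal A$ of sets with VC dimension at most $d$, where $d\ge1$,
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\big((f\mathbf 1_A)(W_i)-\mathbb E(f\mathbf 1_A)(W_i)\big)\Big|\le Ca\sqrt{d\sum_i\Pr(W_i\in S)} .$$
This follows from symmetrization, the contraction principle, the bound $C\sqrt{dN'}$ for the Rademacher sum of a VC class on $N'$ points [11, Chapters 6 and 8], and Jensen's inequality.

**Fact 2 (Johnson–Lindenstrauss).** For any $M\ge2$ vectors in a Euclidean space and any $\delta\in(0,1)$, there is a linear map $\Phi$ into dimension at most $C\delta^{-2}\log M$ such that every pair $u,v$ of these vectors satisfies
$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|.$$
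This is the polarized form of [11, Section 5.3].
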